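# Limits of Microfoundation Inference: Any Finite Number of Concave Deployments Can Fail to Identify the Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic agents respond to a predictive model by trading a known benefit against an unknown cost. Bracale et al. (2025) learn this cost, within the class of Bregman divergences, from the agents' distributions before and after deployment. They state that one strictly concave benefit with a finite maximizer identifies the cost. We show that this fails in every dimension $d\ge2$, and that more deployments need not repair it. Take any finite list of smooth, strongly concave, additive benefits on a box, whose interior maximizers differ in each of two coordinates. We construct one population and two different smooth Bregman costs, both small relative to the benefits, whose *ex-post* distributions all coincide, even jointly. The population's density is smooth and within a universal factor of uniform. For squared-distance benefits, both costs can have condition number arbitrarily close to one, although an exactly Euclidean cost is identified. The construction gives lower bounds, valid at every sample size, for cost estimation and for performative risk minimization.

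## 1 Introduction

Suppose a lender publishes a scoring rule and applicants adjust their attributes in response. To evaluate a rule that has not been published yet, the lender must know how costly these adjustments are. This is the basic difficulty of strategic classification (Hardt et al., 2016) and, more broadly, of performative prediction (Perdomo et al., 2020).

Bracale et al. (2025) propose to learn the cost from unpaired samples of the *ex-ante* population and of finitely many *ex-post* populations. They note that such data cannot determine a general bivariate cost, so they restrict the cost to be a Bregman divergence. The unknown is then a single convex function, and each deployment supplies one equation between densities. Their identifiability corollary states that one strictly concave benefit with a finite maximizer is enough.

Even if one equation left some ambiguity, one might expect several to remove it. We show that no number of equations guarantees this. Our results are the following.

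1. For $d\ge2$ and every finite design of smooth, strongly concave, additive benefits with interior maximizers in general position, we construct two Bregman costs that generate exactly the same data (Theorem 4.1). The costs are small relative to the benefits. The population depends on the design, and can be arbitrarily close in total variation to any prescribed smooth positive one. The case of one deployment refutes the corollary above.
2. We derive lower bounds that do not decay with the sample size. For a suitably concentrated population and a suitable bounded loss, choosing between two new models is essentially a coin toss (Corollary 4.2).
3. We show that three features of the example are necessary. For positive densities and interior responses, one deployment does identify the cost if $d=1$, if the data are paired, or if both benefit and true cost are exactly Euclidean (Proposition 4.3).

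### 1.1 Related works

The closest work is Bracale et al. (2025), whose model we use. Lin and Zrnic (2023) bound the error of optimizing against a fitted response model by a misspecification term and a statistical term. In our example the model is correctly specified and the data are unlimited.

Identification by iterating a map towards a fixed point also appears in models with discrete instruments (Torgovitsky, 2015; D'Haultfœuille and Février, 2015). Gunsilius (2026) treats the multivariate case with Brenier maps from a fixed reference distribution. Braun et al. (2026) describe counterfactual ambiguity through measure-preserving symmetries. They also show, with linear maps, that a composition of Brenier maps depends on the reference distribution. Their two Brenier potentials are unrelated. Here they must differ by the known benefit, which rules out linear examples (Section 2.1). Inverse optimal transport identifies costs from richer data, such as optimal values or couplings (González-Sanz et al., 2023; Peyré et al., 2026).

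Our construction uses three classical tools. Slowly growing solutions $r^\gamma f(\vartheta)$ of elliptic equations with bounded coefficients appear in Piccinini and Spagnolo (1972) and Kellogg (1974). Cutting off an area-preserving map through its generating function is standard in symplectic dynamics. For the Goursat problem for hyperbolic equations, see Courant and Hilbert (1962).

## 2 Microfoundations and the learner's data

Attributes lie in a compact box $\mathcal Z\subset\mathbb R^d$. Smooth means $C^\infty$. A *potential* is a smooth function $\varphi$ on $\mathbb R^d$ whose Hessian lies between two positive multiples of $I$. It induces the cost
$$c_\varphi(z,z')=\varphi(z')-\varphi(z)-\nabla\varphi(z)^\top(z'-z).$$
An agent at $z$ who faces a concave benefit $B$ moves to
$$T^\varphi_B(z)=\arg\max_{z'\in\mathcal Z}\ B(z')-c_\varphi(z,z').$$
The objective is strictly concave, so an interior point $z'$ is the response exactly when
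$$\nabla\varphi(z')-\nabla B(z')=\nabla\varphi(z).\tag{1}$$

The learner deploys $B_1,\dots,B_m$. We give the learner the exact *ex-ante* distribution $P$ and the exact joint law of
$$\big(T^\varphi_{B_1}(Z),\dots,T^\varphi_{B_m}(Z)\big),\qquad Z\sim P.\tag{2}$$
This is more than the data of Bracale et al., because agents may be tracked across deployments. Only the link to the unmanipulated attribute $Z$ is hidden.

**Assumption 2.1.** We have $d\ge2$ and
$$B_k(z)=-V_{k1}(z_1)-V_{k2}(z_2)-V_{k3}(z_3,\dots,z_d),$$
where each $V_{kj}$ is smooth with positive definite Hessian. The last term is absent if $d=2$. The maximizer $a_k$ of $B_k$ is interior to $\mathcal Z$, and $a_{kj}\ne a_{lj}$ for $k\ne l$ and $j=1,2$.

Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of the $V_{kj}''$, $j=1,2$, over the corresponding sides of $\mathcal Z$.

**Example 2.2 (Target profiles).** Let $B_k(z)=-\frac12|z-\theta_k|^2$ for any distinct $\theta_1,\dots,\theta_m$. After a generic rotation of the axes, Assumption 2.1 holds on every box whose interior contains the $\theta_k$. Here $\lambda_\pm=1$.

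### 2.1 Why simple examples do not settle the question

If agents land outside the support of $P$, identification can fail merely for lack of overlap. We exclude this by requiring a positive density on all of $\mathcal Z$.

Quadratic examples with interior responses do not work. If $B$ is strictly concave and quadratic, a linear change of variables gives $\nabla^2B=-I$. If also $\nabla^2\varphi=M$ is constant, the response has the symmetric positive definite Jacobian $(M+I)^{-1}M$. It is therefore the Brenier map between the two observed distributions, and this determines $M$.

## 3 Constructing indistinguishable responses

It suffices to work in the plane. Write $\varphi=\eta\phi$ with $\eta$ small, and use the dual coordinate $y=\nabla\phi(z)$. Deployment $k$ then sends every agent to within $O(\eta)$ of $a_k$. For small $\tau>0$ define
$$E=\operatorname{diag}(1,-1),\qquad L=e^{\tau E},\qquad \Sigma=\big((1+\eta)I-\eta L\big)^{-1}.\tag{3}$$
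We seek a second potential $\tilde\varphi=\eta\tilde\phi$ with
$$\nabla\tilde\phi=\Sigma\,G\circ\nabla\phi.\tag{4}$$
Here $G$ should preserve the law of $y$, and act as the saddle $L$ in each region where agents land. The choice (3) makes $\Sigma$ and $L$ cancel in (1), so the second cost only relabels the agents by $G$.

The difficulty is that the right side of (4) must be a gradient. Let $u=\phi^*$ be the convex conjugate and $\partial G$ the Jacobian matrix. The requirement is that $\nabla^2u\,\Sigma\,\partial G$ be symmetric, which is a linear equation for $u$. It is close to a wave equation wherever $\partial G-I$ is much smaller than $\Sigma-I\approx\tau\eta E$. Where agents land, however, $\partial G-I\approx\tau E$ is larger by a factor $1/\eta$.

We therefore use two zones around each maximizer. In the inner zone we keep $u$ fixed, take $G$ to be a gradient step that decays away from the saddle, and solve for an invariant density. In the outer zone we keep the density fixed, cut $G$ off, and solve for $u$. The outcome is the following.

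**Proposition 3.1.** *There is a universal constant $C_0$ with the following property. Let $U(y)=U_1(y_1)+U_2(y_2)$ be smooth, with $\frac12\le U_j''\le2$ and with $U_j''=1$ at $0$ and outside a compact interval. Let $R\ge1$ and $\delta>0$. For all sufficiently small $\eta$, and then all sufficiently small $\tau$, there are a smooth diffeomorphism $G$ of $\mathbb R^2$ and smooth functions $q,v$ such that:*

*(a) $G(y)=Ly$ for $|y|\le R\eta$, $G(y)=y$ for $|y|\ge6$, and $\|\partial G-I\|_\infty\le\delta$;*

*(b) $G$ preserves the measure $q\,dy$, and $C_0^{-1}\le q\le C_0$;*

*(c) $v=0$ for $|y|\le2$, $\nabla v=0$ where $\min_j|y_j|\ge7$, and $\|\nabla v\|_{C^1}\le\delta$;*

*(d) $\nabla^2(U+v)\,\Sigma\,\partial G$ is symmetric everywhere.*

All proofs are in Appendix A.

## 4 Theoretical analysis

**Non-identifiability of the cost function.** Placing one copy of Proposition 3.1 at each maximizer gives the main result.

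**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let Assumption 2.1 hold, let $P_\circ$ have a smooth positive density $p_\circ$ on $\mathcal Z$, and let $\varepsilon\in(0,1)$. For every sufficiently small $\eta>0$ there are potentials $\varphi,\tilde\varphi$, a distribution $P$ with smooth density $p$, and a $P$-preserving diffeomorphism $\Gamma\neq\mathrm{id}$ of $\mathcal Z$ such that:*

*(i) all responses are interior, and $T^{\tilde\varphi}_{B_k}=T^\varphi_{B_k}\circ\Gamma$ for every $k$;*

*(ii) $C^{-1}\le p/p_\circ\le C$ and $\mathrm{TV}(P,P_\circ)\le\varepsilon$;*

*(iii) both Hessians lie between $(1-\varepsilon)\eta\lambda_-I$ and $(1+\varepsilon)\eta\lambda_+I$;*

*(iv) for every $s>1$, the two costs give different ex-post distributions under the benefit $sB_1$.*

*In particular, the law (2) is the same under both costs, while $c_\varphi\ne c_{\tilde\varphi}$ on $\mathcal Z^2$ and $T^\varphi_{B_k}\ne T^{\tilde\varphi}_{B_k}$ for every $k$.*

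Both potentials make the population alignment objective of Bracale et al. equal to zero. The case $m=1$ thus contradicts the identifiability corollary in their Section 4. Their argument compares candidate potentials while holding the transport maps from the barycenter fixed, but these maps depend on the candidate. Their rate theorem assumes a strongly convex objective and is not contradicted. That assumption fails on the one-parameter family joining $\varphi$ to $\tilde\varphi$.

**Impact on estimation and on the performative risk.** Call a *procedure* any possibly randomized function of $P$ and the law (2). This covers estimators based on unpaired samples of any size.

**Corollary 4.2.** *Let $\varphi,\tilde\varphi,P$ be as constructed for Theorem 4.1.*

*(a) There is $c_0>0$ such that every procedure for estimating the cost has expected $L^2(P\otimes P)$ error at least $c_0$ under one of the two costs. The same holds for each response map $T_{B_k}$ in $L^2(P)$.*

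*(b) For every $\varepsilon'\in(0,\frac12)$ there are another smooth positive population, which need not satisfy (ii), and a $\{0,1\}$-valued loss with the following properties. Every procedure for predicting the ex-post distribution under $2B_1$ has expected total variation error at least $\frac12-\varepsilon'$ under one of the two costs. Every procedure for choosing between $2B_1$ and $3B_1$ has expected excess performative risk at least $\frac12-\varepsilon'$ under one of the two costs.*

**When one deployment suffices.** The fixed-point argument of Bracale et al. is valid once the response map is known. This gives the following complement.

**Proposition 4.3.** *Let $B$ be smooth and strongly concave with an interior maximizer, and let $P$ have a positive density on $\mathcal Z$. Suppose two potentials $\varphi,\tilde\varphi$ have interior responses $T,\tilde T$ with $T_\#P=\tilde T_\#P$. Then $c_\varphi=c_{\tilde\varphi}$ on $\mathcal Z^2$ in each of these cases:*

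*(a) $(Z,T(Z))$ and $(Z,\tilde T(Z))$ have the same law;*

*(b) $d=1$;*

*(c) $B(z)=-\frac12|z-\theta|^2$ and $\varphi(z)=\frac\eta2|z|^2$ for some $\eta>0$.*

In Example 2.2, then, one deployment identifies the Euclidean cost. Yet for every finite design of that form and every $\varepsilon>0$, some cost with condition number below $1+\varepsilon$ is not identified on some smooth positive population.

## 5 Summary and discussion

For $d\ge2$, the Bregman restriction does not make finitely many concave deployments sufficient for learning the cost. Smoothness, good conditioning, a density bounded above and below, and tracking agents across deployments do not change this.

The construction has limits. It needs a bounded attribute space, small costs, and Assumption 2.1. The population is chosen after the design, so identification for generic populations or adaptive designs is not excluded. The constant $c_0$ is not quantified, and the bound $\frac12-\varepsilon'$ uses a concentrated population. We leave open whether a finite design that is not additive, or whose benefits share a maximizer, can identify every smooth cost on every smooth positive population.

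## A Supplementary proofs

Write $\nabla^\perp\chi=(\partial_2\chi,-\partial_1\chi)$. A *cutoff* is a smooth function with values in $[0,1]$. The first lemma builds a saddle of unit strength on a disc of radius $\ell$, whose strength at distance one is $o(\ell)$.

**Lemma A.1.** *Let $U$ be as in Proposition 3.1. For all small $\ell>0$ there are smooth functions $H,q_0,\chi$ on $\mathbb R^2$, with $\chi(0)=0$, such that $X=(\nabla^2U)^{-1}\nabla H$ and each of its derivatives are bounded, and:*

*(a) $X(y)=Ey$ for $|y|\le\ell$, and $q_0=1$ near $0$;*

*(b) $q_0X=\nabla^\perp\chi$, and $C_1^{-1}\le q_0\le C_1$ for a universal $C_1$;*

*(c) under the flow $\mathrm{Fl}_t$ of $X$, a compact set that misses $\{y_1=0\}$ tends uniformly to infinity as $t\to+\infty$, and one that misses $\{y_2=0\}$ does so as $t\to-\infty$;*

*(d) $X$ and $\chi/q_0$ are $O(\ell^{7/6})$ in $C^4(\{1\le|y|\le6\})$ as $\ell\to0$.*

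*Proof.* **Step 1: a slowly growing saddle.** Put $\gamma=1/6$, and let $(r,\vartheta)$ be polar coordinates for $x\in\mathbb R^2$. Fix a smooth, even, $\pi$-periodic function $f$ with
$$f(\vartheta)=\cos\gamma\vartheta\ \text{ near }0,\qquad f(\tfrac\pi2-\vartheta)=-f(\vartheta),\qquad f'<0\ \text{ on }(0,\tfrac\pi2).$$
The function $-(f''+\gamma^2f)/f'$ is smooth, because its numerator vanishes near the zeros of $f'$. It is also odd and periodic. Hence it equals $\nu'/\nu$ for a positive $\pi$-periodic function $\nu$, and $(\nu f')'=-\gamma^2\nu f$. It follows that
$$\nu\,\nabla(r^\gamma f/\gamma)=\nabla^\perp\chi_\infty,\qquad \chi_\infty=-\gamma^{-2}r^\gamma\nu f'.\tag{5}$$

Define
$$H_*=A(r)\{(1-S(r))\cos2\vartheta+S(r)f(\vartheta)\}.$$
Here $S$ is a cutoff, $A$ is smooth with $A'>0$ for $r>0$, and $(A,S)$ equals $(r^2/2,0)$ for $r\le3$ and $(r^\gamma/\gamma,1)$ for $r\ge4$. Off the axes $\partial_\vartheta H_*\ne0$, and on the axes $H_*=\pm A(r)$. So $0$ is the only critical point.

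**Step 2: matching $U$.** Use the coordinates $x_j=\ell^{-1}\int_0^{y_j}\sqrt{U_j''}$. If $H(y)=\ell^2H_\ell(x)$, then $X$ becomes the Euclidean gradient $\nabla H_\ell$ in these coordinates. Also $dy=\ell^2\omega_\ell\,dx$, where $\omega_\ell=(U_1''U_2'')^{-1/2}\in[\frac12,2]$. The field $Ey$ corresponds to
$$H^c_\ell(x)=\ell^{-2}\Big(\int_0^{y_1}tU_1''(t)\,dt-\int_0^{y_2}tU_2''(t)\,dt\Big).$$
Now $y$ is a fixed smooth function of $\ell x$, tangent to the identity at $0$. So $H^c_\ell$ and $\omega_\ell$ extend smoothly to $\ell=0$, with values $\frac12(x_1^2-x_2^2)$ and $1$.

Let $\kappa_0$ be a radial cutoff equal to $1$ for $r\le2$ and $0$ for $r\ge3$. Set $H_\ell=\kappa_0H^c_\ell+(1-\kappa_0)H_*$. Then $X=Ey$ for $|y|\le\ell$, and $X$ and its derivatives are bounded. For $\ell$ in a small interval $[0,\ell_0]$, the only critical point of $H_\ell$ is $0$. Both axes are invariant under its gradient flow.

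**Step 3: escape.** Suppose $H_\ell$ stays bounded along a forward trajectory. Then $\int|\nabla H_\ell|\,|dx|<\infty$ along it. Since $|\nabla H_\ell|\ge c\,r^{\gamma-1}$ for $r\ge4$, the trajectory is bounded. It therefore converges to the only critical point, and so lies on the axis $x_1=0$.

Off that axis, $H_\ell\circ\mathrm{Fl}_t$ thus increases to $+\infty$. By monotonicity and compactness, this is uniform on compact sets and in $\ell\in[0,\ell_0]$. The backward statement is proved in the same way. This gives (c).

**Step 4: the density.** Let $\bar\nu=\kappa_0\omega_\ell+(1-\kappa_0)\nu$ and $\Delta=\operatorname{div}(\bar\nu\nabla H_\ell)/\bar\nu$. The field $Ey$ preserves $dy$, so $\Delta=0$ for $r\le2$. By (5), $\Delta=0$ for $r\ge4$. With a fixed partition of unity, write $\Delta=\Delta_1+\Delta_2$, where $\Delta_j$ is supported in $\{2\le r\le4,\ |x_j|\ge1\}$. Put
$$w=\int_0^\infty\Delta_2\circ\mathrm{Fl}_t\,dt-\int_0^\infty\Delta_1\circ\mathrm{Fl}_{-t}\,dt.$$
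By Step 3, the integrands vanish for large $t$, locally uniformly in $(\ell,x)$. So $w$ is jointly smooth, vanishes near $0$, and satisfies $\nabla H_\ell\cdot\nabla w=-\Delta$.

Hence $\nu_\ell=\bar\nu e^w$ satisfies $\operatorname{div}(\nu_\ell\nabla H_\ell)=0$. Write $\nu_\ell\nabla H_\ell=\nabla^\perp\chi_\ell$ with $\chi_\ell(0)=0$. Then $q_0=\nu_\ell/\omega_\ell$ and $\chi=\ell^2\chi_\ell$ satisfy (a) and the identity in (b).

**Step 5: the far field.** In $\{r\ge4\}$, both $w$ and $\chi_\infty$ are constant along trajectories. Let $M=\max_{r=4}|\chi_\infty|$. A trajectory in this region with $|\chi_\infty|>M$ never reaches $r=4$, so $w=0$ on it.

Take four narrow sectors around the half-axes $\vartheta=\vartheta_0$, on each of which $\chi_\infty$ is a nonzero multiple of $r^\gamma\sin\gamma(\vartheta-\vartheta_0)$. Choose $r_*\ge4$ so that, for $r\ge r_*$, we have $|\chi_\infty|>M+1$ outside the open sectors. Within a sector and for $r\ge r_*$, each level set with $|\chi_\infty|\le M+1$ is a single piece of trajectory. It meets the arc $r=r_*$, on which $\chi_\infty$ is a coordinate. So $w=W(\chi_\infty)$ there, where $W$ vanishes outside $[-M,M]$ and each derivative of $W$ is bounded uniformly in $\ell$.

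It follows that $\sup|w|=\max_{r\le r_*}|w|$. As $\ell\to0$, this converges to a number that does not depend on $U$. This completes (b).

For $n\ge1$, the derivatives of $\chi_\infty$ of order $n$ are $O(r^{\gamma-n})$, hence $O(r^{(\gamma-1)n})$. So for $r\ge r_*$, uniformly in $\ell$, the derivatives of order $n\ge0$ of $w$ and $\nu_\ell^{\pm1}$ are $O(r^{(\gamma-1)n})$. From $\nabla^\perp\chi_\ell=\nu_\ell\nabla H_\ell$, those of $\chi_\ell$ and of $\chi_\ell/\nu_\ell$ are $O(r^{\gamma+(\gamma-1)n})$.

On $1\le|y|\le6$ we have $r\asymp1/\ell$. The $y$-derivatives of $\chi/q_0$ of order $n\le4$ are therefore
$$O\big(\ell^{2-n}\,\ell^{-\gamma-(\gamma-1)n}\big)=O\big(\ell^{2-(n+1)\gamma}\big)=O(\ell^{7/6}).$$
On the same set, $X$ is $\ell^{2-\gamma}$ times a fixed field. This proves (d). ∎

**Lemma A.2.** *For every $\delta>0$ there is $\delta'>0$ with the following property. Let $\alpha,\beta,\sigma$ be smooth, supported in $\{|y|\le6\}$, and of $C^3$ norm at most $\delta'$. Suppose $\sigma=0$ for $|y|\le3$. Then the equation*
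$$\mathcal Mv:=\partial_1\partial_2v-\alpha\,\partial_1^2v-\beta\,\partial_2^2v=\sigma$$
*has a smooth solution on $\mathbb R^2$ that satisfies Proposition 3.1(c).*

*Proof.* Put $\varsigma=2/(1+\sqrt{1-4\alpha\beta})$. Solve the transport equations
$$\partial_2\xi=\varsigma\alpha\,\partial_1\xi,\quad \xi(y_1,0)=y_1;\qquad \partial_1\zeta=\varsigma\beta\,\partial_2\zeta,\quad\zeta(0,y_2)=y_2.$$
Their coefficients are $O(\delta')$ in $C^3$ and supported in a fixed disc. So $(\xi,\zeta)-\mathrm{id}=O(\delta')$ in $C^3(\mathbb R^2)$. For small $\delta'$, the map $(\xi,\zeta)$ is a diffeomorphism that moves points by at most $1/4$.

Both $\nabla\xi$ and $\nabla\zeta$ are null for the principal symbol of $\mathcal M$. Writing $v=\hat v(\xi,\zeta)$ therefore gives
$$\mathcal Mv=c\,\hat v_{\xi\zeta}+(\mathcal M\xi)\hat v_\xi+(\mathcal M\zeta)\hat v_\zeta.$$
The functions $c-1$, $\mathcal M\xi$ and $\mathcal M\zeta$ are $O(\delta')$ in $C^1$. The last two vanish for $|y|\ge6$, where $\partial_2\xi=\partial_1\zeta=0$.

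Take $\hat v=\int_0^\xi\int_0^\zeta\psi$. The equation becomes $\psi=\sigma/c+\mathcal K\psi$, where
$$\mathcal K\psi=-\frac{\mathcal M\xi}{c}\int_0^\zeta\psi(\xi,t)\,dt-\frac{\mathcal M\zeta}{c}\int_0^\xi\psi(t,\zeta)\,dt.$$
For small $\delta'$, the operator $\mathcal K$ has norm at most $\frac12$ on $C^1$. By the Leibniz rule, for every $n\geq2$,
$$\|\mathcal K\psi\|_{C^n}\le\tfrac12\|\psi\|_{C^n}+C_n\|\psi\|_{C^{n-1}}.$$
By induction on $n$, the Neumann series converges in every $C^n$. Its sum $\psi$ is $O(\delta')$ in $C^1$ and supported in the disc of radius $25/4$. Hence $\|\nabla v\|_{C^1}=O(\delta')$.

Moreover, $\hat v_\xi=0$ for $|\xi|>25/4$ and $\hat v_\zeta=0$ for $|\zeta|>25/4$. So $\nabla v=0$ where $\min_j|y_j|\ge7$. Finally, $\sigma/c$ vanishes on the centered disc of radius $5/2$ in the $(\xi,\zeta)$ plane, and $\mathcal K$ preserves this property. Thus $\psi$ and $\hat v$ vanish on that disc, and $v=0$ for $|y|\le2$. ∎

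### Proof of Proposition 3.1

Apply Lemma A.1 with $\ell=R\eta\le1$. In Steps 1–3, $\eta$ is fixed and $\tau\to0$. Estimates and limits in these steps hold in $C^n$ for every $n$. Note that $\Sigma=I+\tau\eta E+O(\tau^2)$.

**Step 1: a gradient step.** Let $\kappa$ be a cutoff equal to $1$ for $|y|\le4$ and $0$ for $|y|\ge5$. Define
$$h=\tau H+\kappa\sum_{j=1}^2\big(\Sigma(L-I)-\tau E\big)_{jj}\int_0^{y_j}tU_j''(t)\,dt,\qquad g=\mathrm{id}+\Sigma^{-1}(\nabla^2U)^{-1}\nabla h.$$
Then $g=\mathrm{id}+\tau X+O(\tau^2)$ on $\mathbb R^2$, so $g$ is a diffeomorphism. Also $g(y)=Ly$ for $|y|\le\ell$.

Because $U$ is additive and $\Sigma$ is diagonal, the field $\nabla^2U\,\Sigma g=\nabla^2U\,\Sigma y+\nabla h$ is a gradient. Its Jacobian is $\nabla^2U\,\Sigma\,\partial g$ plus a diagonal matrix. Hence
$$\nabla^2U\,\Sigma\,\partial g\ \text{ is symmetric.}\tag{6}$$

**Step 2: an exactly invariant density.** Let $\Delta=\log\{(q_0\circ g)\det\partial g/q_0\}$. Since $\operatorname{div}(q_0X)=0$, we have $\Delta=O(\tau^2)$ on compact sets. Since $\det L=1$, the function $\Delta$ vanishes on a fixed neighborhood of $0$. So on $K=\{|y|\le9\}$ we can write $\Delta=\Delta_1+\Delta_2$, where $\Delta_j=O(\tau^2)$ is supported in a fixed compact set $K_j$ that misses $\{y_j=0\}$.

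By Lemma A.1(c), choose $t_0$ so that $\mathrm{Fl}_{t_0}(K_1)$ and $\mathrm{Fl}_{-t_0}(K_2)$ miss $K$. Put $N=\lceil t_0/\tau\rceil$. By the discrete Gronwall inequality, $g^{\pm N}\to\mathrm{Fl}_{\pm t_0}$, and each derivative of $g^{\pm i}$ is bounded uniformly in $\tau$ and $i\le N$. Therefore
$$w=\sum_{i=0}^{N-1}\Delta_2\circ g^i-\sum_{i=1}^{N}\Delta_1\circ g^{-i}=O(\tau).$$
On $K$ the sums telescope:
$$w\circ g-w=-\Delta+\Delta_2\circ g^N+\Delta_1\circ g^{-N}=-\Delta.$$
So $q=q_0e^w$ satisfies $(q\circ g)\det\partial g=q$ on $K$. It obeys the bounds in (b) with $C_0=2C_1$.

**Step 3: cutting off.** The map $\Psi_\tau(y)=(y_1,\int_0^{y_2}q(y_1,t)\,dt)$ is a diffeomorphism that carries $q\,dy$ to Lebesgue measure. It converges on compact sets to the map $\Psi_0$ defined by $q_0$. Near $\Psi_0(\{|y|\le8\})$, the map $\hat g=\Psi_\tau g\Psi_\tau^{-1}$ preserves area. By Lemma A.1(b), $(\hat g-\mathrm{id})/\tau\to\nabla^\perp(\chi\circ\Psi_0^{-1})$ there.

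On $\Psi_0(\{|y|<7\})$, define a field $Y$ by $\hat g(x)-x=\tau Y\big(\frac{x+\hat g(x)}2\big)$. Equivalently,
$$\hat g=(\mathrm{id}+\tfrac\tau2Y)\circ(\mathrm{id}-\tfrac\tau2Y)^{-1}.\tag{7}$$
For $2\times2$ matrices, $\det(I+A)-\det(I-A)=2\operatorname{tr}A$. So a map of the form (7) preserves area exactly when $\operatorname{div}Y=0$. The domain is simply connected, so $Y=\nabla^\perp W_\tau$ with $W_\tau(0)=0$, and $W_\tau\to\chi\circ\Psi_0^{-1}$.

Define $\hat G$ on $\mathbb R^2$ by (7), with $Y$ replaced by $\nabla^\perp\{(\kappa\circ\Psi_0^{-1})W_\tau\}$. Put $G=\Psi_\tau^{-1}\hat G\Psi_\tau$. For small $\tau$, this is a diffeomorphism that preserves $q\,dy$. It equals $g$ for $|y|\le3$ and the identity for $|y|\ge6$. Moreover,
$$\frac{G-\mathrm{id}}\tau\to\frac{\nabla^\perp(\kappa\chi)}{q_0}=\kappa X+\frac\chi{q_0}\nabla^\perp\kappa.\tag{8}$$
This proves (a) and (b).

**Step 4: restoring symmetry.** Put $F=\Sigma G$. For any $u$, the matrix $\nabla^2u\,\partial F$ is symmetric exactly when
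$$(\partial_1F_1-\partial_2F_2)\,\partial_1\partial_2u=\partial_2F_1\,\partial_1^2u-\partial_1F_2\,\partial_2^2u.\tag{9}$$
By (8) and Lemma A.1(d), once $\tau$ is small in terms of $\eta$,
$$\frac{\partial F-I}{\tau\eta}=E+O(\eta^{1/6})\quad\text{in }C^3(\{|y|\ge1\}).$$
The implied constant depends only on $U$ and $R$.

Let $\kappa_1$ be a cutoff equal to $0$ for $|y|\le1$ and $1$ for $|y|\ge2$. Set
$$\alpha=\frac{\kappa_1\,\partial_2F_1}{\partial_1F_1-\partial_2F_2},\qquad\beta=\frac{-\kappa_1\,\partial_1F_2}{\partial_1F_1-\partial_2F_2},\qquad\sigma=\alpha U_1''+\beta U_2''.$$
These functions are $O(\eta^{1/6})$ in $C^3$ and vanish for $|y|\ge6$. By (6), $\sigma=0$ for $|y|\le3$. For small $\eta$, Lemma A.2 provides $v$ satisfying (c).

For $|y|\ge2$, the equation $\mathcal Mv=\sigma$ is (9) with $u=U+v$. For $|y|<2$, we have $v=0$, and (9) follows from (6). This proves (d). ∎

### Proof of Theorem 4.1

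First let $d=2$. The parameters are chosen in the order $\rho,R,\delta,\eta,\tau$.

**Step 1: cells.** The coordinates of the $a_k$ are distinct. So we can choose a smooth $\Phi(z)=\Phi_1(z_1)+\Phi_2(z_2)$ with $\lambda_-\le\Phi_j''\le\lambda_+$, and with $\Phi_j''=V_{kj}''$ near $a_{kj}$ for every $k$. Put $b_k=\nabla\Phi(a_k)$ and $\Lambda_k=\nabla^2\Phi(a_k)$. The $b_k$ also have distinct coordinates, and
$$-\nabla B_k=\nabla\Phi-b_k\quad\text{near }a_k.\tag{10}$$
Define
$$\iota_k(y)=\rho^{-1}\Lambda_k^{-1/2}(y-b_k),\qquad\mathcal N_k=\{|\iota_k(y)|\le8\},\qquad U^k=\rho^{-2}\,\Phi^*\circ\iota_k^{-1}.$$
For small $\rho$, the following hold.

- Each $\nabla\Phi^*(\mathcal N_k)$ is interior to $\mathcal Z$, and (10) holds on it.
- On $\mathcal N_k$, both coordinates of $\iota_l(y)$ exceed $7$ in absolute value for $l\ne k$. In particular, the cells $\mathcal N_k$ are disjoint.
- On $[-8,8]^2$, the function $U^k$ agrees with a function allowed in Proposition 3.1.

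Let $R\ge1$ bound every $|\iota_k(y)|$ for $y$ within distance $1$ of $\nabla\Phi(\mathcal Z)$. Apply Proposition 3.1 for each $k$, with common values of $\delta$, $\eta\le1/R$ and $\tau$. This gives $G_k,q_k,v_k$.

**Step 2: the potentials.** Set
$$u=\Phi^*+\rho^2\sum_kv_k\circ\iota_k.$$
Let $G=\iota_k^{-1}G_k\iota_k$ on $\mathcal N_k$, and $G=\mathrm{id}$ elsewhere. Since $\|\nabla u-\nabla\Phi^*\|_{C^1}=O(\delta)$, the function $\phi=u^*$ is a potential for small $\delta$. The set $\mathcal Y=\nabla\phi(\mathcal Z)$ then contains the cells in its interior and lies within distance $1$ of $\nabla\Phi(\mathcal Z)$. In particular, $G(\mathcal Y)=\mathcal Y$.

The matrix $\nabla^2u\,\Sigma\,\partial G$ is symmetric everywhere. On $\mathcal N_k$, only $v_k$ contributes to $\nabla^2u$, and the matrix equals
$$\Lambda_k^{-1/2}\big[\nabla^2(U^k+v_k)\,\Sigma\,\partial G_k\big]\Lambda_k^{-1/2},$$
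with the bracket evaluated at $\iota_k(y)$. Outside the cells $G=\mathrm{id}$. There, property (d) and $\Sigma_{11}\ne\Sigma_{22}$ force every $\nabla^2v_k$ to be diagonal, so the matrix is diagonal.

Thus $\Sigma G\circ\nabla\phi$ has the symmetric Jacobian $\Sigma\,\partial G\,(\nabla^2u)^{-1}$, and (4) defines a function $\tilde\phi$. Its Hessian is within $O(\delta+\tau)$ of $\nabla^2\phi$. For small $\delta$ and $\tau$, the potentials $\varphi=\eta\phi$ and $\tilde\varphi=\eta\tilde\phi$ satisfy (iii).

**Step 3: the population.** Let $\mu=(p_\circ\circ\nabla u)\det\nabla^2u$ be the density of $(\nabla\phi)_\#P_\circ$. For small $\rho$ and $\delta$, it is within a factor $2$ of $\mu(b_k)$ on $\mathcal N_k$. Let $\kappa_k$ be a cutoff supported in $\mathcal N_k$ and equal to $1$ where $|\iota_k|\le6$. Put
$$\bar\mu=\Big(1-\sum_k\kappa_k\Big)\mu+\sum_k\kappa_k\,\mu(b_k)\,q_k\circ\iota_k.$$
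On each invariant set $\{|\iota_k|\le6\}$, this is a constant multiple of $q_k\circ\iota_k$. Elsewhere $G=\mathrm{id}$. So $G$ preserves $\bar\mu\,dy$.

The ratio $\bar\mu/\mu$ lies in $[(2C_0)^{-1},2C_0]$ and equals $1$ outside a set of mass $O(\rho^2)$. Normalize $\bar\mu$, and let $P$ be its image under $\nabla u$. For small $\rho$, (ii) holds with $C=4C_0$. The diffeomorphism $\Gamma=\nabla u\circ G\circ\nabla\phi$ preserves $P$, and $\Gamma\ne\mathrm{id}$ because $L\ne I$.

**Step 4: the responses.** Let $s\ge1$. Suppose $|\iota_k(y')|\le R\eta$, and put $z'=\nabla\Phi^*(y')$. Then $\nabla\phi(z')=y'$ and $G(y')=b_k+L(y'-b_k)$. By (10),
$$\begin{aligned}\nabla\varphi(z')-s\nabla B_k(z')&=\eta b_k+(\eta+s)(y'-b_k),\\ \nabla\tilde\varphi(z')-s\nabla B_k(z')&=\Sigma\{\eta b_k+M_s(y'-b_k)\}.\end{aligned}$$
Here, by (3),
$$M_s=\eta L+s\Sigma^{-1}=(1+\eta)I+(s-1)\Sigma^{-1}.$$
For $z\in\mathcal Z$ and $y=\nabla\phi(z)$, we have $\nabla\varphi(z)=\eta y$ and $\nabla\tilde\varphi(z)=\eta\Sigma G(y)$. So (1) is solved by
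$$\begin{aligned}\nabla\Phi\big(T^\varphi_{sB_k}(z)\big)&=b_k+\frac\eta{\eta+s}(y-b_k),\\ \nabla\Phi\big(T^{\tilde\varphi}_{sB_k}(z)\big)&=b_k+\eta M_s^{-1}\big(G(y)-b_k\big).\end{aligned}\tag{11}$$
Both right sides do satisfy $|\iota_k|\le R\eta$, because $y,G(y)\in\mathcal Y$ and $M_s\succeq I$ is diagonal. These points are therefore the responses, and they are interior.

For $s=1$ we have $M_1=(1+\eta)I$, which gives (i). The map $T^\varphi_{B_k}$ is injective and $\Gamma\ne\mathrm{id}$, so the response maps differ, and hence so do the costs.

For $s>1$, both diagonal entries of $M_s$ are positive and differ from $\eta+s$. Since $y$ and $G(y)$ have the same law, the first coordinates of the two right sides of (11) have different variances. This gives (iv).

**Step 5: higher dimensions.** Write $z''=(z_3,\dots,z_d)$, and add $\frac12\eta\lambda_-|z''|^2$ to both potentials. The agent's problem separates. The response in $z''$ is the same under both costs. It tends to the minimizer of $V_{k3}$ as $\eta\to0$, uniformly in $z''$ and $s\ge1$, so it is interior.

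Let $\Gamma$ leave $z''$ unchanged. Carry out Step 3 for each fixed $z''$, with $\mu(b_k,z'')$ in place of $\mu(b_k)$, and normalize once at the end. The choices of $\rho$ and $\delta$ are uniform in $z''$ by compactness. All conclusions follow as before. ∎

### Proof of Corollary 4.2

A procedure's output has the same law under both costs. By the triangle inequality, its expected error under one of them is at least half the distance between the two targets. The targets in (a) are distinct continuous functions and $P$ has full support. This proves (a).

For (b), pick an interior point of $\mathcal Z$ whose dual coordinate $y$ lies outside all cells. By (11), its two responses to $sB_1$ differ for $s=2,3$. So it has a neighborhood $O$ on which $\Gamma=\mathrm{id}$, and for which $A_s=T^\varphi_{sB_1}(O)$ is disjoint from $T^{\tilde\varphi}_{sB_1}(O)$ for both values of $s$.

Let $P_O$ be a smooth distribution supported in $O$, and use the population $\varepsilon'P+(1-\varepsilon')P_O$. It is preserved by $\Gamma$, so the data still agree under the two costs. Under $sB_1$, the set $A_s$ has ex-post mass at least $1-\varepsilon'$ for $\varphi$ and at most $\varepsilon'$ for $\tilde\varphi$. This gives the total variation bound.

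Let the loss be $\mathbf 1_{A_2}$ for the model $2B_1$, and $1-\mathbf 1_{A_3}$ for the model $3B_1$. The performative risk of a model is its expected loss under its own ex-post distribution. The two costs rank the two models in opposite orders, each with a risk gap of at least $1-2\varepsilon'$. Under one of the costs, the procedure chooses the worse model with probability at least $\frac12$. ∎

### Proof of Proposition 4.3

We first show that $T=\tilde T$. By continuity, it suffices to show this $P$-almost everywhere. In case (a) it is immediate. In case (b), both maps are increasing and have the same push-forward.

In case (c), $T(z)=(\theta+\eta z)/(1+\eta)$. Put $\psi=\tilde\varphi-B$. Both $\nabla\psi\circ T$ and $\nabla\psi\circ\tilde T=\nabla\tilde\varphi$ are gradients of convex functions, and they push $P$ to the same law. For absolutely continuous $P$, two such maps agree $P$-almost everywhere (McCann, 1995). Since $\nabla\psi$ is injective, $T=\tilde T$.

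The rest is the argument of Bracale et al. (2025). By (1), $h=\tilde\varphi-\varphi$ satisfies $\nabla h\circ T=\nabla h$. Along $z_n=T^n(z)$,
$$B(z_{n+1})-B(z_n)\ge c_\varphi(z_n,z_{n+1}).$$
Since $B$ is bounded on $\mathcal Z$, we get $z_{n+1}-z_n\to0$. Then (1) gives $\nabla B(z_n)\to0$, so $z_n$ converges to the maximizer $a$. Hence $\nabla h(z)=\nabla h(a)$ for all $z\in\mathcal Z$, and the two costs agree. ∎
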